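\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\newcommand\prb{\mathbb{P}}
\newcommand\En{\mathcal{D}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Exact sampling of directed spanning forests in nearly linear time\\
for polynomially bounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte-Carlo smoothing on graphs relies on Wilson's algorithm, which draws a weighted arborescence of a directed graph in some expected number $\tau$ of random walk steps. We sample the same distribution \emph{exactly} in $m\polylog(m\kappa\tau)$ expected arithmetic operations, where $m$ is the number of arcs and $\kappa$ is the ratio of the largest weight to the smallest. The parameter $\tau$ can be dropped for undirected graphs, for Eulerian graphs, and for rooted spanning forests of any directed graph with a positive root weight at every node. In these cases the cost is nearly linear whenever $\kappa$, root weights included, is polynomially bounded. Uniform Eulerian circuits of a directed graph are also sampled exactly in nearly linear time.
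\end{abstract}

\noindent\textbf{Keywords:} spanning forests, arborescences, exact sampling, Wilson's algorithm, directed Laplacians, graph smoothing

\section{Introduction}
\label{sect:intro}

Let $L$ be the Laplacian of a weighted graph with $n$ nodes and $m$ arcs, and let $Q$ be a diagonal matrix of positive parameters $q_v$. \emph{Tikhonov smoothing} maps a signal $g$ on the nodes to
\begin{equation}
\label{eq:smoothing}
f_o=(L+Q)^{-1}Qg .
\end{equation}
An unbiased estimate of $f_o$ is obtained by drawing a random rooted spanning forest and copying the value of each root over its tree \cite{pilavci}. Jaquard, Fanuel, Amblard, Bardenet, Barthelm\'e and Tremblay \cite{source} carried this idea over to complex signals, and used it inside a power method for ranking. Random forests are also defined on directed graphs \cite{avena}, where they serve to estimate entries of $(L+Q)^{-1}$ \cite{sun}.

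These methods draw their forests with Wilson's algorithm \cite{wilson} or a variant of it. The algorithm is exact, so the estimators have no bias, but its cost is governed by hitting times. For unit weights and $Q=qI$ with $q$ small, the cost is bounded by $\mathcal O(m/q)$ \cite{jaquard}, and it does diverge like $1/q$. The power method, on the other hand, converges faster for small $q$. This conflict, pointed out in \cite{source}, leads to our question: does an exact forest have to cost a hitting time?

Determinant computations avoid hitting times, at the price of multiplying $n\times n$ matrices \cite{cmn}. For \emph{undirected} graphs with polynomially bounded weights, the line of work begun in \cite{km} led to Schild's exact sampler, which runs in time $m^{1+o(1)}$ \cite{schild}. An approximate sampler runs in nearly linear time \cite{alovv}. These two results rest on electrical networks and on matroid bases, and neither tool applies to directed graphs. Fast sampling in the directed case is raised as a question in \cite{ahss}. The closest result we know of is Anari's approximate sampler for unweighted Eulerian graphs, which runs in time $m^{3/2}\polylog m$ \cite{anari}.

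We show that, on every weighted directed graph, an exact sample can be drawn at a cost per arc that is polylogarithmic in the size, the weight ratio and the running time of Wilson's algorithm. The construction reverses the usual roles of the two problems: the forest is obtained by solving a small number of linear systems similar to \eqref{eq:smoothing}. We treat forests without a connection. The unicycles that an inconsistent connection creates in \cite{source} are not covered.

Section \ref{sect:process} defines the distribution and states the main theorem. Section \ref{sect:sampler} describes the sampler, and Section \ref{sect:appl} applies it to forests, trees and Eulerian circuits. Appendices \ref{app:defs} and \ref{app:background} collect definitions and known results, and Appendix \ref{app:proofs} contains the proofs.

\section{A process over arborescences}
\label{sect:process}

A \emph{network} $G$ is a directed multigraph on $V\cup\{o\}$, where $o$ is a distinguished \emph{sink} and $|V|=n$. Each of its $m$ arcs $e$ goes from a tail $e^-$ to a head $e^+$ and has a weight $w_e>0$. Loops are always discarded. We write $d_v$ for the total weight leaving $v$, and set
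\begin{equation}
\label{eq:lap}
L_G=\sum_e w_e\,\delta_{e^-}(\delta_{e^-}-\delta_{e^+})^\top\in\R^{V\times V},
\end{equation}
where $(\delta_v)_{v\in V}$ is the canonical basis and $\delta_o=0$.

An \emph{arborescence} $T$ is a choice of one outgoing arc at each $v\in V$ that creates no cycle. Its weight is $w(T)=\prod_{e\in T}w_e$. The matrix-tree theorem \cite{tutte} states that $Z(G):=\sum_T w(T)=\det L_G$. This number is positive exactly when every node can reach $o$. In that case, our target is
\begin{equation}
\label{eq:target}
\prb(T)=w(T)/Z(G).
\end{equation}
Wilson's algorithm samples \eqref{eq:target} in an expected number of steps equal to \cite{wilson,marchal}
$$\tau=\sum_{v\in V}d_v\,(L_G^{-1})_{v,v}.$$

We count operations in the arithmetic model: an arithmetic operation on reals, a comparison, an integer part and a uniform draw from $[0,1]$ each have unit cost. The notation $\polylog x$ stands for $\mathcal O(\log^C(2+x))$ with an absolute constant $C$.

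\begin{theorem}
\label{thm:main}
Let $G$ be a network with $m$ arcs in which every node can reach the sink, and let $\kappa=\max_e w_e/\min_e w_e$. An arborescence distributed exactly according to \eqref{eq:target} can be drawn in
$$m\polylog(m\kappa\tau)$$
expected operations. The algorithm does not need to know $\tau$.
\end{theorem}

\section{Sampling by elimination}
\label{sect:sampler}

The sampler eliminates nodes until none is left, and then restores them in reverse order. Exact elimination of a node joins all its predecessors to all its successors, which makes the graph dense. Fast Laplacian solvers use a sparse random replacement instead \cite{ks,solver,vac}, but this changes the law of the arborescence. We show that suitable replacements cause no error at all when their joint law is \emph{tilted by the determinant} of the resulting graph, and that this tilted law can be sampled quickly.

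A network is \emph{balanced} if the incoming and outgoing weights agree at every node. Balance makes the symmetric part of $L_G$ positive semidefinite, and all our transformations preserve it. We first enforce it by the rescaling method of \cite{scaling}.

\begin{prop}
\label{prop:balance}
Suppose that $Z(G)>0$ and that the weights are integers with sum $\omega$. In $m\polylog(\omega\tau)$ expected operations, one can compute positive integers $z_v\le 7n\omega\tau$ with the following property. Multiplying the weights leaving each $v\in V$ by $z_v$, and replacing the arcs leaving $o$ by at most $n$ arcs of suitable integer weights, gives a balanced network. This does not change \eqref{eq:target}.
\end{prop}

Determinants enter through the next statement, as Jacobians. Let $\psi(y)=\dist(y,\Z)$ be the triangle wave, applied to vectors coordinate by coordinate. Its slope $\psi'$ is $\pm1$ outside $\frac12\Z$. For positive numbers $\mu_1,\dots,\mu_k$, put $\|y\|_\mu^2=\sum_j\mu_jy_j^2$.

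\begin{prop}
\label{prop:signs}
Let $K\in\R^{k\times k}$ satisfy $\|Ky\|_\mu\le\frac12\|y\|_\mu$ for all $y$, and let $\theta$ be uniform on $[0,1]^k$. The equation
\begin{equation}
\label{eq:fixed}
y=\theta+K\psi(y)
\end{equation}
has a unique solution. For every $s\in\{-1,1\}^k$,
$$\prb(\psi'(y)=s)=2^{-k}\det(I-K\diag s).$$
Moreover, each $\dist(y_j,\frac12\Z)$ is uniform on $[0,\frac14]$.
\end{prop}

This is an elementary change of variables, and we do not claim it as new. It is a periodic relative of the partition theorem of \cite{stw}. Tilings whose cells have determinantal volumes are used for sampling in \cite{gbv}, and a torus is tiled by spanning trees in \cite{abks}. What matters here is that $K$ need not be symmetric.

Perturbing the arcs of a directed graph independently destroys balance, and need not lead to a small matrix $K$. We perturb four arcs at a time instead. A \emph{switch} consists of four distinct arcs
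$$a\to b,\qquad a'\to b',\qquad a\to b',\qquad a'\to b .$$
We allow $a=a'$, and the sink may be one of the nodes. \emph{Moving} the switch by $t$ adds $t$ to the first two weights and subtracts $t$ from the last two. Balance is preserved. The weights stay nonnegative for $t\in[-\alpha,\beta]$, where $\alpha$ is the smaller of the first two weights and $\beta$ the smaller of the last two. This is a weighted form of the exchange of two transitions in an Eulerian circuit, which is also the basic move in \cite{anari}.

Given $k$ arc-disjoint switches, let $G(t)$ be the network obtained by moving them by $t\in\prod_j[-\alpha_j,\beta_j]$ and deleting the arcs of weight zero. Let $\nu$ be the law on the corners of this box under which the coordinates are independent and have mean zero.

\begin{prop}
\label{prop:switch}
Let $G$ be balanced, with $Z(G)>0$ and $m\le\Omega$ arcs. Suppose that all weights of $G$, and of $G(t)$ for every corner $t$, lie in $[1/\Omega,\Omega]$. Then a corner can be drawn exactly from
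\begin{equation}
\label{eq:tilt}
\nu(t)\,Z(G(t))/Z(G)
\end{equation}
in $m\polylog\Omega$ expected operations.
\end{prop}

The proof follows a localization scheme in the sense of \cite{ce}. All switches approach their final positions by small simultaneous steps, and each step is drawn with Proposition \ref{prop:signs}.

To eliminate a node, we route its incoming weight to its outgoing arcs by a sequence of switches, using the pivotal rounding of \cite{dt}. Each switch changes the Laplacian by a matrix of rank one, which makes it possible to undo the elimination exactly.

\begin{prop}
\label{prop:eliminate}
Let $G$ be balanced, with $Z(G)>0$ and integer weights of sum $\omega$. Let $F\subseteq V$ be a set of pairwise non-adjacent nodes. There is a random network $G'$ on $(V\setminus F)\cup\{o\}$ such that:
\begin{itemize}
\item[a)] $G'$ is balanced, has integer weights and at most $m-|F|$ arcs, and $Z(G')>0$;
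\item[b)] no $d_v$ increases, and every new arc joins the ends of a path of length two through $F$;
\item[c)] given $G'$ and an exact sample of \eqref{eq:target} for $G'$, a randomized map returns an arborescence of $G$ whose unconditional law is exactly \eqref{eq:target}.
\end{itemize}
Drawing $G'$ and applying the map take $m\polylog\omega$ expected operations.
\end{prop}

One difficulty remains. As nodes disappear, the average degree grows and large non-adjacent sets need not exist. We get around this by turning arcs into nodes, and by measuring progress with the total weight $W=\sum_{v\in V}d_v$ in place of the number of nodes. Weights play a similar role in the orbit counting algorithm of \cite{aht}. Call an arc \emph{inner} if both its ends are in $V$. One \emph{round} consists of the following steps.
\begin{itemize}
\item[1)] Find $A\subseteq V$ such that the arcs from $A$ to $V\setminus A$ carry at least a quarter of the inner weight.
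\item[2)] Insert a new node in the middle of each inner arc $e$, giving both halves the weight $w_e$.
\item[3)] Eliminate all the old nodes of $V$.
\item[4)] Eliminate the midpoints of the arcs from $A$ to $V\setminus A$.
\end{itemize}
A round multiplies $W$ by at most $3/4$ and does not increase $m-n$. The sampler of Theorem \ref{thm:main} balances the network, performs rounds until only the sink remains, and lifts the empty arborescence back through all the rounds.

\section{Forests, trees and circuits}
\label{sect:appl}

A \emph{rooted spanning forest} $\phi$ of a directed graph is a cycle-free set of arcs, with at most one arc leaving each node. The nodes with no outgoing arc form its set of roots $\rho(\phi)$. The forests used for smoothing have the law
\begin{equation}
\label{eq:rsf}
\prb(\phi)\propto\prod_{r\in\rho(\phi)}q_r\prod_{e\in\phi}w_e .
\end{equation}

\subsection{Results}

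\begin{cor}
\label{cor:all}
Consider a graph with $n$ nodes and $m$ edges or arcs. Let $\kappa$ be the ratio of the largest weight to the smallest, the $q_v$ being counted as weights. Each of the following can be sampled exactly in $(n+m)\polylog((n+m)\kappa)$ expected operations:
\begin{itemize}
\item[a)] a forest with law \eqref{eq:rsf}, in any directed graph with $q_v>0$ for all $v$;
\item[b)] a weighted arborescence of a connected balanced network;
\item[c)] a weighted spanning tree of a connected undirected graph;
\item[d)] a uniform Eulerian circuit of a connected Eulerian directed multigraph (here $\kappa=1$).
\end{itemize}
\end{cor}

Write $r_\phi(v)$ for the root reached from $v$. Starting Wilson's algorithm at $v$ shows that $r_\phi(v)$ is distributed as the last position of a walk from $v$ killed at rates $(q_u)$. Hence $\tilde f(v)=g(r_\phi(v))$ has mean $f_o(v)$, on directed graphs as well. For unit weights and $Q=qI$ with $q\le1$, one draw of this unbiased estimator now costs $(n+m)\polylog((n+m)/q)$.

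\subsection{Discussion}

For polynomially bounded weights, parts a) and b) are, to our knowledge, the first nearly linear bounds on directed graphs, even for approximate sampling. Part c) has both the exactness of \cite{schild} and, up to logarithms, the speed of \cite{alovv}. Part d) lowers the exponent of \cite{anari} from $3/2$ to $1$ and removes the sampling error.

On a general directed graph with few arcs into the sink, $\tau$ can be exponential in $n$ even for unit weights. Theorem \ref{thm:main} is then not a nearly linear bound. The power of the logarithm is large and we have not optimized it, nor have we analyzed bit complexity. Finally, the sampler reads the whole graph and calls a linear solver, so it is not a faster way of computing one smoothed signal. It is meant for tasks that need the forest itself.

\section{Conclusion}

The dependence on hitting times in Wilson's algorithm can be made polylogarithmic, on directed graphs and without giving up exactness, at the price of polylogarithmic factors in the size and the weight ratio. The main tool is a sparse elimination whose randomness is tilted by a determinant. We leave open the same bound for the multi-type spanning forests of \cite{source}. The obstacle is in Proposition \ref{prop:signs}: the real Jacobian of a complex linear map is the squared modulus of its determinant, whereas those forests call for the first power.

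\begin{thebibliography}{99}\small

\bibitem{pilavci} Y.~Y. Pilavc{\i}, P.-O. Amblard, S. Barthelm\'e, and N. Tremblay, ``Graph Tikhonov regularization and interpolation via random spanning forests,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 7, 2021.

\bibitem{source} H. Jaquard, M. Fanuel, P.-O. Amblard, R. Bardenet, S. Barthelm\'e, and N. Tremblay, ``Smoothing complex-valued signals on graphs with Monte-Carlo,'' arXiv:2210.08014, 2022.

\bibitem{avena} L. Avena and A. Gaudilli\`ere, ``Two applications of random spanning forests,'' \emph{J. Theoret. Probab.}, vol. 31, 2018.

\bibitem{sun} H. Sun and Z. Zhang, ``Efficient computation for diagonal of forest matrix via variance-reduced forest sampling,'' arXiv:2606.26599.

\bibitem{wilson} D.~B. Wilson, ``Generating random spanning trees more quickly than the cover time,'' in \emph{STOC}, 1996.

\bibitem{jaquard} H. Jaquard, P.-O. Amblard, S. Barthelm\'e, and N. Tremblay, ``Random multi-type spanning forests for synchronization on sparse graphs,'' arXiv:2403.19300, 2024.

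\bibitem{cmn} C.~J. Colbourn, W.~J. Myrvold, and E. Neufeld, ``Two algorithms for unranking arborescences,'' \emph{J. Algorithms}, vol. 20, 1996.

\bibitem{km} J.~A. Kelner and A. Madry, ``Faster generation of random spanning trees,'' in \emph{FOCS}, 2009.

\bibitem{schild} A. Schild, ``An almost-linear time algorithm for uniform random spanning tree generation,'' in \emph{STOC}, 2018.

\bibitem{alovv} N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, and T.-D. Vuong, ``Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests,'' in \emph{STOC}, 2021.

\bibitem{ahss} N. Anari, N. Hu, A. Saberi, and A. Schild, ``Sampling arborescences in parallel,'' in \emph{ITCS}, 2021.

\bibitem{anari} N. Anari, ``Sampling directed Eulerian tours in $\widetilde O(m^{3/2})$ time,'' arXiv preprint, 2026.

\bibitem{tutte} W.~T. Tutte, ``The dissection of equilateral triangles into equilateral triangles,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 44, 1948.

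\bibitem{marchal} P. Marchal, ``Loop-erased random walks, spanning trees and Hamiltonian cycles,'' \emph{Electron. Commun. Probab.}, vol. 5, 2000.

\bibitem{ks} R. Kyng and S. Sachdeva, ``Approximate Gaussian elimination for Laplacians: fast, sparse, and simple,'' in \emph{FOCS}, 2016.

\bibitem{solver} M.~B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A.~B. Rao, and A. Sidford, ``Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations,'' in \emph{FOCS}, 2018.

\bibitem{vac} Y. Baumann, R. Kyng, and G. Z\"ocklein, ``VAC: a volume-sampling-based elimination rule for approximate Cholesky factorization,'' arXiv:2609.20241, 2026.

\bibitem{scaling} M.~B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu, ``Faster algorithms for computing the stationary distribution, simulating random walks, and more,'' in \emph{FOCS}, 2016.

\bibitem{stw} H. Samelson, R.~M. Thrall, and O. Wesler, ``A partition theorem for Euclidean $n$-space,'' \emph{Proc. Amer. Math. Soc.}, vol. 9, 1958.

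\bibitem{gbv} G. Gautier, R. Bardenet, and M. Valko, ``Zonotope hit-and-run for efficient sampling from projection DPPs,'' in \emph{ICML}, 2017.

\bibitem{abks} Y. An, M. Baker, G. Kuperberg, and F. Shokrieh, ``Canonical representatives for divisor classes on tropical curves and the matrix-tree theorem,'' \emph{Forum Math. Sigma}, vol. 2, 2014.

\bibitem{ce} Y. Chen and R. Eldan, ``Localization schemes: a framework for proving mixing bounds for Markov chains,'' in \emph{FOCS}, 2022.

\bibitem{dt} J.-C. Deville and Y. Till\'e, ``Unequal probability sampling without replacement through a splitting method,'' \emph{Biometrika}, vol. 85, 1998.

\bibitem{aht} I. Agol, J. Hass, and W. Thurston, ``The computational complexity of knot genus and spanning area,'' \emph{Trans. Amer. Math. Soc.}, vol. 358, 2006.

\bibitem{st} D.~D. Sleator and R.~E. Tarjan, ``A data structure for dynamic trees,'' \emph{J. Comput. System Sci.}, vol. 26, 1983.

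\bibitem{best} T. van Aardenne-Ehrenfest and N.~G. de Bruijn, ``Circuits and trees in oriented linear graphs,'' \emph{Simon Stevin}, vol. 28, 1951.

\end{thebibliography}

\appendix

\section{Technical definitions}
\label{app:defs}

Extend every $f\in\R^V$ by $f(o)=0$, and define its \emph{energy}
$$\En(f)=\sum_e w_e\big(f(e^-)-f(e^+)\big)^2 .$$
In a balanced network, $\sum_e w_e(f(e^-)^2-f(e^+)^2)=0$. Equation \eqref{eq:lap} then gives
\begin{equation}
\label{eq:energy}
f^\top L_Gf=\tfrac12\En(f).
\end{equation}
Suppose also that $Z(G)>0$, and let $w_{\min}$ be the smallest weight. Every node is joined to $o$ by at most $n$ arcs, so $\|f\|_\infty^2\le (n/w_{\min})\En(f)$ by Cauchy--Schwarz. For $h=L_G^{-1}b$ we have $\En(h)=2h^\top b\le2\|h\|_\infty\|b\|_1$. Therefore
\begin{equation}
\label{eq:inverse}
\|L_G^{-1}b\|_\infty\le \frac{2n}{w_{\min}}\,\|b\|_1 .
\end{equation}

Given $k$ arc-disjoint switches, let $X$ and $Y$ be the $n\times k$ matrices with columns $\delta_{a_j}-\delta_{a'_j}$ and $\delta_{b_j}-\delta_{b'_j}$. By \eqref{eq:lap},
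\begin{equation}
\label{eq:rankone}
L_{G(t)}=L_G-X\diag(t)\,Y^\top .
\end{equation}
We will use the following fact several times. If $M_1,\dots,M_k$ have rank at most one, then $\det(M_0+\sum_jt_jM_j)$ is affine in each $t_j$. For independent bounded $t_j$, this gives
\begin{equation}
\label{eq:affine}
\E\det\Big(M_0+\sum_jt_jM_j\Big)=\det\Big(M_0+\sum_j\E(t_j)M_j\Big).
\end{equation}

\section{Background on solvers and dynamic trees}
\label{app:background}

\subsection{Balanced linear systems}

We use the following weakened form of the solver for Eulerian Laplacians of \cite{solver}. \emph{Let $G$ be balanced, with $Z(G)>0$, $m$ arcs and weight ratio $\kappa$. Given $b$ and $\varepsilon\in(0,\frac12)$, a randomized algorithm computes in $m\polylog(m\kappa/\varepsilon)$ operations a vector $\hat h$ such that, with probability at least $1/2$,}
$$\En(\hat h-h)\le\varepsilon^2\,\En(h),\qquad h=L_G^{-1}b .$$
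In \cite{solver} the sink is not removed from the Laplacian. To pass to our form, put $b(o)=-\sum_{v\in V}b(v)$ and subtract $\hat h(o)$ from the output.

Exact sampling requires a solver that never returns a wrong answer.

\begin{lemma}
\label{lem:solve}
Let $G$ be balanced, with $Z(G)>0$, $m\le\Omega$ arcs and weights in $[1/\Omega,\Omega]$. If $\|b\|_1\le\Omega$, then $L_G^{-1}b$ and $L_G^{-\top}b$ can be computed, with an error that is always at most $1/\Omega$ in each coordinate, in $m\polylog\Omega$ expected operations.
\end{lemma}

\begin{proof}
Run the solver repeatedly until $\|L_G\hat h-b\|_1\le1/(2\Omega^3)$. Since $n\le m$, this test implies the required accuracy by \eqref{eq:inverse}. We have $\|L_Gf\|_1\le\sum_ew_e|f(e^-)-f(e^+)|\le\Omega\,\En(f)^{1/2}$ for all $f$, and $\En(h)\le4\Omega^4$. With $\varepsilon=1/(4\Omega^6)$, each run thus passes the test with probability at least $1/2$. Finally, $L_G^\top$ is the matrix \eqref{eq:lap} of the reversed network. That network is balanced and connected, so the same argument applies.
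\end{proof}

\subsection{Dynamic trees}

The data structure of \cite{st} maintains a rooted forest on $n$ nodes under three operations, each in amortized time $\mathcal O(\log n)$: deleting an arc, attaching a root to a node of another tree, and finding the root of a node.

\section{Proofs for Sections \ref{sect:process}, \ref{sect:sampler} and \ref{sect:appl}}
\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:balance}}

Put $L_\lambda=L_G+\lambda I$ for $\lambda\geq0$. The entry $(L_\lambda^{-1})_{u,v}$ is the expected time spent at $v$ by the continuous-time walk from $u$ with jump rates $w_e$, stopped at $o$ and killed at rate $\lambda$. Hence $\lambda L_\lambda^{-1}$ has row sums at most $1$. As $d_v\ge1$, we also have
\begin{equation}
\label{eq:green}
0\le(L_\lambda^{-1})_{u,v}\le(L_G^{-1})_{v,v}\le\tau .
\end{equation}

Suppose that $x>0$ and $L_\lambda^\top x>0$. Give each arc $e$ leaving $v\in V$ the weight $x_vw_e$, and add an arc $v\to o$ of weight $\lambda x_v$. Replace the arcs leaving $o$ by arcs $o\to v$ of weight $(L_\lambda^\top x)_v$. This network is balanced, and its matrix \eqref{eq:lap} is $\diag(x)L_\lambda$. Knowing $x$ therefore lets us apply $L_\lambda^{-\top}$ with Lemma \ref{lem:solve}.

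Start from $\lambda=\omega$ and $x=\one$, for which the entries of $L_\lambda^\top x$ lie in $[1,2\omega]$. The vector $L_{\lambda/2}^{-\top}\one$ is the fixed point of
$$y\mapsto L_\lambda^{-\top}\big(\one+\tfrac\lambda2y\big),$$
and this map contracts $\ell_1$ distances by a factor $1/2$. Iterate it to obtain $x'$ with $\|L_{\lambda/2}^\top x'-\one\|_\infty\le\frac12$, and replace $(\lambda,x)$ by $(\lambda/2,x')$. Repeat until $\lambda\|x\|_\infty\le\frac14$.

After each replacement, the entries of $L_\lambda^\top x$ lie in $[\frac12,\frac32]$. By \eqref{eq:green}, $0\le x_v\le\frac32n\tau$. Also $(d_v+\lambda)x_v\ge(L_\lambda^\top x)_v\ge\frac12$, so $x_v\ge1/(4\omega)$. There are thus $\mathcal O(\log(2\omega\tau))$ halvings, and all weights that occur are bounded above and below by fixed powers of $2\omega\tau$. Each halving needs $\mathcal O(\log(2\omega\tau))$ iterations at inverse polynomial accuracy. This gives the stated cost.

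At the end, $L_G^\top x\ge\frac14\one$. Put $z_v=\lceil4\omega x_v\rceil\le7n\omega\tau$. Rounding up lowers each entry of $L_G^\top(4\omega x)$ by at most $\omega$, so $L_G^\top z\ge0$. Arcs $o\to v$ of weight $(L_G^\top z)_v$, where this integer is positive, balance the rescaled network. Every $w(T)$ is multiplied by the same factor $\prod_vz_v$. \qed

\subsection{Proof of Proposition \ref{prop:signs}}

The map $\psi$ is $1$-Lipschitz for $\|\cdot\|_\mu$. By the contraction principle, $\Phi(y)=y-K\psi(y)$ is a bijection of $\R^k$. It commutes with integer translations, so it induces a bijection of the torus $\R^k/\Z^k$.

Up to a null set, the torus is the union of the $2^k$ cubes $C_s=\{\psi'=s\}$ of side $1/2$. On $C_s$, the map $\Phi$ is affine with linear part $I-K\diag s$. Its determinant is positive, because $K\diag s$ has norm less than $1$. Since $\theta$ is uniform on the torus, $y=\Phi^{-1}(\theta)$ has the constant density $\det(I-K\diag s)$ on $C_s$. Both claims follow. \qed

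\subsection{Proof of Proposition \ref{prop:switch}}

Write $Z(t)=Z(G(t))$ and $\ell_j=\alpha_j+\beta_j$. The hypotheses give $\alpha_j,\beta_j\ge1/\Omega$. They also give $\ell_j\le\Omega$, since $\ell_j$ is the weight of an arc at a corner with $t_j=\beta_j$. Note that $n,k\le\Omega$.

\medskip\noindent\textbf{A process that ends with the right law.}
For $t$ inside the box, let $\mu_j=\min(t_j+\alpha_j,\beta_j-t_j)$. This is the smallest of the four current weights of switch $j$. Start from $t^0=0$ and set
$$t^{N+1}_j=t^N_j+\tfrac14\mu^N_js^N_j,\qquad s_j^N\in\{-1,1\}.$$
The weights of $G(t^N)$ lie in $[(3/4)^N/\Omega,\Omega]$. In particular no arc disappears, and $Z(t^N)>0$.

Under a reference measure $\prb_0$, let the signs be independent and uniform. The coordinates of $t^N$ are then independent bounded martingales, with a limit $t^\infty$. Put $\xi_j^N=\mu_j^N/\ell_j$. One of the two signs multiplies $\xi_j^N$ by $3/4$, and the other by at most $5/4$. Hence
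\begin{equation}
\label{eq:decay}
\E_0\sqrt{\xi_j^N}\le\gamma^N,\qquad \gamma=\frac{\sqrt3+\sqrt5}{4}<1 .
\end{equation}
So $t^\infty$ is a corner, and its law is $\nu$.

Define $\prb_1$ by the density $Z(t^\infty)/Z(0)$ with respect to $\prb_0$. By \eqref{eq:rankone} and \eqref{eq:affine}, $\E_0(Z(t^\infty)\mid t^0,\dots,t^N)=Z(t^N)$. Thus $\prb_1$ is a probability measure under which $t^\infty$ has the law \eqref{eq:tilt}. Under $\prb_1$, given the past up to time $N$:
\begin{itemize}
\item[(i)] the vector $s^N$ equals $s$ with probability $2^{-k}Z(t^N+\frac14\diag(\mu^N)s)/Z(t^N)$;
\item[(ii)] the law of $t^\infty$ is the product law on corners with mean $t^N$, reweighted by $Z$.
\end{itemize}
The algorithm simulates (i) up to a stopping time, and then samples (ii).

\medskip\noindent\textbf{Simulating one step.}
Let $M=L_{G(t^N)}$, $\mu=\mu^N$ and
$$K=\tfrac14\,Y^\top M^{-1}X\diag\mu .$$
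By \eqref{eq:rankone} and the identity $\det(I-AB)=\det(I-BA)$, the probability in (i) is $2^{-k}\det(I-K\diag s)$.

We check that $K$ is a contraction. For a switch and any $f$,
$$(f(a)-f(a'))^2\le2(f(a)-f(b))^2+2(f(a')-f(b))^2,$$
and the same holds with $b'$ in place of $b$. Averaging the two bounds, $(f(a)-f(a'))^2$ is at most the sum of the squared differences along the four arcs. By symmetry, so is $(f(b)-f(b'))^2$. The switches are arc-disjoint and the arcs of switch $j$ weigh at least $\mu_j$. With $\En$ the energy of $G(t^N)$, we get
$$\|X^\top f\|_\mu^2\le\En(f),\qquad\|Y^\top f\|_\mu^2\le\En(f).$$
Take $h=M^{-1}X\diag(\mu)y$. By \eqref{eq:energy},
$$\tfrac12\En(h)=(X^\top h)^\top\diag(\mu)\,y\le\En(h)^{1/2}\|y\|_\mu .$$
Hence $\|Ky\|_\mu=\frac14\|Y^\top h\|_\mu\le\frac14\En(h)^{1/2}\le\frac12\|y\|_\mu$.

By Proposition \ref{prop:signs}, it suffices to draw $\theta$ and find the slopes at the solution $y$ of \eqref{eq:fixed}. Keeping this $\theta$ fixed, for $p=1,2,\dots$ we compute $\hat y$ with $\|\hat y-y\|_\infty\le2^{-p}$. We stop as soon as every $\hat y_j$ is at distance more than $2^{-p}$ from $\frac12\Z$. At that point $\psi'(\hat y)=\psi'(y)$,so the output is exact.

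To compute $\hat y$, iterate \eqref{eq:fixed} from $\theta$, applying $K$ by Lemma \ref{lem:solve} with error at most $\eta$ in each coordinate. Since $\|\theta-y\|_\mu\le\|\one\|_\mu$, after $i$ iterations
$$\|\hat y-y\|_\infty\le(2^{-i}+2\eta)\sqrt{k\max_j\mu_j/\min_j\mu_j}.$$
So $i$ and $\log(1/\eta)$ of order $p+N+\log\Omega$ suffice. By the last claim of Proposition \ref{prop:signs}, we go beyond level $p$ with probability at most $8k2^{-p}$. Whatever the past, step $N$ therefore costs $m(N+\log\Omega)^{\mathcal O(1)}$ expected operations.

\medskip\noindent\textbf{Stopping.}
Let $\zeta=1/(36\Omega^8)$. We stop at the first $N$ such that $\xi_j^N\le\zeta$ for all $j$ and the nearest corner $t^*$ has $Z(t^*)>0$. The second condition is checked by a graph search.

Under $\prb_1$ we have $Z(t^\infty)>0$ almost surely. So both conditions hold once $|t_j^N-t_j^\infty|\le\zeta\ell_j$ for all $j$. By \eqref{eq:decay},
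$$\E_0|t^N_j-t_j^\infty|/\ell_j=\E_0\big(2\xi_j^N(1-\xi_j^N)\big)\le2\gamma^N .$$
The measures $\prb_0$ and $\prb_1$ have the same conditional law given $t^\infty$, and under that law coordinate $j$ depends only on $t_j^\infty$. Each of the two values of $t_j^\infty$ has $\prb_0$-probability at least $\Omega^{-2}$. It follows that $\E_1|t^N_j-t_j^\infty|/\ell_j\le2\Omega^2\gamma^N$. By Markov's inequality and a union bound,
$$\prb_1(\text{not stopped by time }N)\le2k\Omega^2\gamma^N/\zeta\le72\,\Omega^{11}\gamma^N .$$
Summing over $N$, all the steps together cost $m\polylog\Omega$ in expectation.

\medskip\noindent\textbf{The last draw.}
For $S\subseteq\{1,\dots,k\}$, let $t^{S}$ be the corner that differs from $t^*$ exactly on $S$. Put $c_j=\xi_j^N/(1-\xi_j^N)\le2\zeta$. By (ii), we must draw $S$ with probability proportional to
$$\frac{Z(t^S)}{Z(t^*)}\prod_{j\in S}c_j .$$
By \eqref{eq:rankone}, the ratio is the determinant of the $|S|\times|S|$ identity plus a matrix with entries $\pm\ell_j(Y^\top L_{G(t^*)}^{-1}X)_{i,j}$. By \eqref{eq:inverse}, these entries are at most $8\Omega^3$ in absolute value. A determinant is bounded by the product of the $\ell_1$ norms of its rows, so
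$$0\le Z(t^S)/Z(t^*)\le\Lambda^{|S|},\qquad\Lambda=9\Omega^4 .$$

Propose $S$ by including each $j$ independently with probability $\Lambda c_j/(1+\Lambda c_j)$. Accept with probability $\Lambda^{-|S|}Z(t^S)/Z(t^*)$, and otherwise propose again. The accepted set has the required law. The empty set is accepted without computation. A nonempty set is proposed with probability at most $2k\Lambda\zeta\le1/(2\Omega^3)$, and in that case we compute the two determinants in $\mathcal O(\Omega^3)$ operations. The last draw thus has expected cost $\mathcal O(m)$. \qed

\subsection{Proof of Proposition \ref{prop:eliminate}}

For $v\in F$, let $I_v$ and $O_v$ be the sets of incoming and outgoing arcs. Their other ends lie outside $F$. For $B\subseteq O_v$, put $d(B)=\sum_{f\in B}w_f$.

A \emph{plan} at $v$ is a nonnegative matrix $\pi_v$, indexed by $I_v\times O_v$, with row sums $w_e$ and column sums $w_f$. By balance, $\pi_v^0(e,f)=w_ew_f/d_v$ is a plan. Given plans at the nodes of $S\subseteq F$, define $G_S[\pi]$ as follows. Remove the nodes of $S$ and their arcs. For each $v\in S$ and each positive entry $\pi_v(e,f)$, add an arc of that weight from $e^-$ to $f^+$, labelled $(e,f)$. The result is balanced, and $G_F[\pi]$ satisfies b).

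\medskip\noindent\textbf{A reference law for sparse plans.}
The following construction is run independently at each $v\in F$. We maintain a partition of $O_v$ into blocks, and a nonnegative matrix $x(e,B)$ indexed by $I_v$ and the blocks, with row sums $w_e$ and column sums $d(B)$. It represents the plan
$$\pi_v(e,f)=x(e,B)\,w_f/d(B),\qquad f\in B .$$
Initially there is a single block, so $x$ has integer entries and $\pi_v=\pi_v^0$. We perform $\lceil\log_2m\rceil$ \emph{phases}.

A phase begins by cutting every block $B$ with $|B|\ge2$ into halves $B'$ and $B''$, whose cardinalities differ by at most one. We set $x(e,B')=x(e,B)d(B')/d(B)$, and likewise for $B''$. This does not change $\pi_v$. Call a row $e$ \emph{split} in $B$ if $x(e,B')$ and $x(e,B'')$ are both positive.

The phase continues with $\lceil\log_2m\rceil$ \emph{pairing steps}. In such a step, for each cut block, we pair up the split rows by a fixed rule, leaving one out if their number is odd. Each pair defines a positive $2\times2$ submatrix of $x$ with columns $B',B''$. We add $t$ to its diagonal and subtract $t$ from its antidiagonal. Here $t$ takes the two extreme values that keep the submatrix nonnegative, has mean zero, and is drawn independently for each pair.

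After a pairing step, at least one row of each pair is no longer split, and the other rows of these two columns have not been touched. So $r$ split rows become at most $\lceil r/2\rceil$. At the end of the phase, each cut block has at most one split row. This has three consequences.
\begin{itemize}
\item If $x$ has integer entries before the phase, it does so afterwards. Indeed $x(e,B')+x(e,B'')$ remains equal to $x(e,B)$, so the rows that are not split are integral. The last row is then integral because the column sums are.
\item During the phase, the entries in columns $B'$ and $B''$ are multiples of $1/d(B)$. So all positive entries lie in $[1/\omega,\omega]$, for every possible outcome.
\item Each cut adds at most one positive entry by the end of its phase. There are $|O_v|-1$ cuts in all, after which the blocks are singletons. The final plan is therefore integral, with at most $|I_v|+|O_v|-1$ positive entries. At all times, $x$ has at most twice that many.
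\end{itemize}

Let $P_v$ be the law of the final plan. Moving one pair $e,e'$ changes $\pi_v$ by $t$ times a matrix of rank one, since rows $e$ and $e'$ receive opposite increments. Apply \eqref{eq:affine} to each pairing step, conditionally on the past. For any fixed matrices $M_0,M_1,M_2$ of compatible sizes, we obtain
\begin{equation}
\label{eq:fair}
\sum_{\pi_v}P_v(\pi_v)\det(M_0-M_1\pi_vM_2)=\det(M_0-M_1\pi_v^0M_2).
\end{equation}

\medskip\noindent\textbf{Drawing the plans with a tilt.}
We run this construction at all nodes of $F$ simultaneously, on an auxiliary network $H$. In $H$, each $v\in F$ is replaced by one node per block. There is an arc $e^-\to B$ of weight $x(e,B)$ when this number is positive, and an arc $B\to f^+$ of weight $w_f$ for each $f\in B$. The network $H$ is balanced and has at most $3m$ arcs. Its block nodes are pairwise non-adjacent, and the Schur complement that eliminates them from $L_H$ is $L_{G_F[\pi]}$. Hence
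\begin{equation}
\label{eq:schur}
Z(H)=Z(G_F[\pi])\prod_Bd(B).
\end{equation}
Initially $H=G$, so $Z(G_F[\pi^0])>0$.

A pairing step moves a family of arc-disjoint switches of $H$ according to $\nu$. The algorithm draws this move from the tilted law \eqref{eq:tilt} instead, using Proposition \ref{prop:switch} with $\Omega=3\omega$. By \eqref{eq:schur}, the tilt is the ratio of the new value of $Z(G_F[\pi])$ to the old one. In particular this quantity stays positive. Cuts leave it unchanged, so the ratios telescope, and the final plans have the law
\begin{equation}
\label{eq:plans}
\frac{Z(G_F[\pi])}{Z(G_F[\pi^0])}\prod_{v\in F}P_v(\pi_v).
\end{equation}
Set $G'=G_F[\pi]$. It satisfies a) and b), and drawing it takes $\lceil\log_2m\rceil^2$ calls to Proposition \ref{prop:switch}.

\medskip\noindent\textbf{Restoring the nodes.}
For $S\subseteq F$, let $\mathcal Q_S$ be the law on plans $(\pi_u)_{u\in S}$ and arborescences $T$ of $G_S[\pi]$ given by
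$$\mathcal Q_S(\pi,T)\propto w(T)\prod_{u\in S}P_u(\pi_u).$$
By \eqref{eq:plans}, the plans together with an exact sample for $G'$ have the law $\mathcal Q_F$. The law $\mathcal Q_\emptyset$ is our target. It thus suffices to pass from $\mathcal Q_S$ to $\mathcal Q_{S\setminus\{v\}}$ for $v\in S$.

Replace each arc of $T$ labelled $(e,f)\in I_v\times O_v$ by the arc $e$, and forget $\pi_v$. This gives a spanning forest $\phi$ of $G_{S\setminus\{v\}}[\pi]$ with exactly two roots, $o$ and $v$. Call $f\in O_v$ \emph{free} if $f^+$ lies in the tree of $o$, and let $O_\phi$ be the set of free arcs. Add to $\phi$ one free arc $f$, chosen with probability $w_f/d(O_\phi)$.

To verify this rule, fix the plans on $S\setminus\{v\}$ and any such forest $\phi$, and put $J=\phi\cap I_v$. If $f\in O_v$ is not free, the path of $\phi$ from $f^+$ enters $v$ through a unique arc $\iota(f)\in J$. If $f$ is free, put $\iota(f)=o$. The arborescences $T$ that lead to $\phi$ correspond to the choices $(f_e)_{e\in J}$ in $O_v$, with $\pi_v(e,f_e)>0$, for which $e\mapsto\iota(f_e)$ has no cycle.

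These choices are the arborescences of a network on $J\cup\{o\}$, with an arc from $e$ to $\iota(f)$ of weight $\pi_v(e,f)$ for each pair $(e,f)$. The rows of $\pi_v$ sum to $w_e$, so the matrix-tree theorem gives
$$\sum_{T\text{ leading to }\phi}w(T)=w(\phi\setminus J)\,\det\big(\diag(w_e)_{e\in J}-(\pi_v)_{J,:}\,R\big),$$
where $R(f,e)=1$ if $\iota(f)=e$, and $R(f,e)=0$ otherwise.

The matrix $R$ depends only on $\phi$. By \eqref{eq:fair}, averaging over $P_v$ replaces $\pi_v$ by the rank-one matrix $\pi_v^0$. The determinant becomes
$$\Big(1-\frac{d(O_v\setminus O_\phi)}{d_v}\Big)\prod_{e\in J}w_e=\frac{d(O_\phi)}{d_v}\prod_{e\in J}w_e ,$$
which also holds for $J=\emptyset$. So $\phi$ and the remaining plans have probability proportional to
$$w(\phi)\,d(O_\phi)\prod_{u\in S\setminus\{v\}}P_u(\pi_u).$$
In particular a free arc exists almost surely. Choosing $f$ replaces the factor $d(O_\phi)$ by $w_f$. Every arborescence of $G_{S\setminus\{v\}}[\pi]$ is uniquely of the form $\phi\cup\{f\}$ with $f$ free, so we have obtained $\mathcal Q_{S\setminus\{v\}}$.

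With dynamic trees, restoring $v$ takes $\mathcal O(|I_v|+|O_v|)$ deletions, attachments and root queries. Building the initial tree and restoring all of $F$ costs $\mathcal O(m\log m)$. This proves c). \qed

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Integer weights.}
Let $\omega$ be the sum of the weights. Proposition \ref{prop:balance} gives a balanced network with integer weights, $m_0\le2m$ arcs, and $W_0=\sum_{v\in V}d_v\le7n\omega^2\tau$. Consider one round, as described in Section \ref{sect:sampler}.

Step 1 takes linear time. Assign the nodes one at a time to one of two sides, each time cutting at least half the weight of the arcs between the new node and those already assigned. At least half the inner weight then crosses the cut, and at least a quarter crosses it in one of the two directions.

In step 2, each new node has a single outgoing arc. Arborescences before and after this step are therefore in bijection, and their weights differ by a constant factor.

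After step 2, the old nodes of $V$ are pairwise non-adjacent, so Proposition \ref{prop:eliminate} applies in step 3. By part b) of that proposition, an arc can then lead from the midpoint of $e$ to the midpoint of $f$ only if $e^+=f^-$. This is impossible when both $e$ and $f$ go from $A$ to $V\setminus A$. So Proposition \ref{prop:eliminate} also applies in step 4.

The midpoint of $e$, if it survives, has outgoing weight at most $w_e$. The inner weight is at most $W$, so the round multiplies $W$ by at most $3/4$. Every node of $V$ has $d_v\ge1$. Only the sink therefore remains after at most $1+\log_{4/3}W_0$ rounds.

Subdivision preserves $m-n$, and elimination does not increase it, so $m-n\le m_0$ throughout. The number of non-sink nodes after a round is at most the number of arcs before it. Each round thus adds at most $m_0$ arcs. All the networks that occur have $\mathcal O(m\log(2W_0))$ arcs and total weight $\mathcal O(W_0)$.

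The last network has only the empty arborescence. We undo the rounds in reverse order, using Proposition \ref{prop:eliminate}\,c) for steps 4 and 3 and the bijection for step 2. By induction, this yields an exact sample for $G$. The total expected cost is $m\polylog(\omega\tau)$.

\medskip\noindent\textbf{Real weights.}
Rescale so that the smallest weight is $n$, and put $\hat w_e=\lceil w_e\rceil\le(1+1/n)w_e$. Draw $T$ for the weights $\hat w$. Accept it with probability $w(T)/\hat w(T)\ge(1+1/n)^{-n}>1/3$, and otherwise start again. The accepted arborescence has the law \eqref{eq:target}, and the expected number of trials is less than $3$.

By Cramer's rule and the matrix-tree theorem, $d_v(L_G^{-1})_{v,v}$ is a ratio of two homogeneous polynomials of degree $n$ in the weights, both with nonnegative coefficients. Rescaling therefore leaves $\tau$ unchanged, and rounding multiplies it by less than $3$. Since $\sum_e\hat w_e\le m(n\kappa+1)$, the expected cost is $m\polylog(m\kappa\tau)$. \qed

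\subsection{Proof of Corollary \ref{cor:all}}

For a), add a sink and an arc $v\to o$ of weight $q_v$ from each node. The arborescences of this network are the forests of \eqref{eq:rsf}, with the same weights, and $L_G=L+Q$. The matrix $(L+Q)^{-1}Q$ is stochastic, so $(L_G^{-1})_{v,v}\le1/q_v$. Hence $\tau\le(n+m)\kappa$, and Theorem \ref{thm:main} applies.

For b), Equation \eqref{eq:inverse} gives $\tau\le2nm\kappa$.

For c), replace each edge by two opposite arcs and take any node as the sink. This network is balanced, and its arborescences are the spanning trees oriented towards the sink.

For d), take any node as the sink and fix the first arc of the circuit, leaving $o$. By \cite{best}, the Eulerian circuits are in bijection with the following data: an arborescence, which lists the last exit from each $v\ne o$, and an ordering of the remaining outgoing arcs at every node, loops included. The number of orderings does not depend on the arborescence. It suffices to draw the arborescence with b) and the orderings uniformly. \qed

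\end{document}
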